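# Which Questions Should GenAI Leave Unanswered? Tight Bounds for Selective Response with Unknown Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative AI system (GenAI) that declines a question sends the user to a human forum, where the discussion becomes training data. Taitler and Ben-Porat showed how to plan such *selective response* for one topic with a known learning curve. We study $n\ge2$ topics that learn from each other's data, with unknown learning curves. We assume constant demand and exact measurements, and that each topic's accuracy is an increasing function of a monotone concave aggregate of the data. We measure regret, in per-answer revenue or user welfare, against a perfectly accurate system, and compare it with the least regret achievable when everything is known in advance. If GenAI can rank datasets up to $\kappa\ge1$ times its current holdings, the optimal worst-case ratio is $\Theta(\log n+\sqrt{n/\kappa})$. For homogeneous aggregates it is $(1+o(1))\ln n$, even for $\kappa=1$. The upper bounds come from a deterministic rule that does not know the horizon. The lower bounds hold for randomized policies, on instances whose users are highly sensitive to quality. In contrast, the revenue regret of always responding can exceed the optimum by a factor exponential in this sensitivity, already with two topics.

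## 1 Introduction

"Dig the well before you are thirsty," says the proverb. It does not say where to dig, or how deep. Generative AI (GenAI) faces both questions. It learns from human forums such as Stack Overflow, yet a question that it answers never reaches those forums.

Taitler and Ben-Porat [1] proposed that GenAI sometimes decline to answer, so that users post on the forum and create data. They showed that this *selective response* can raise both revenue and welfare, and computed approximately optimal response levels. Their model has one topic, and GenAI knows how accurate it will become with any amount of data.

An operator who wants to adopt this idea meets two obstacles. First, models generalize. Discussions of a programming language improve answers about its libraries, so the most useful questions to decline may belong to a topic that GenAI has already mastered. Second, the learning curve of a new topic is unknown. Accuracy may saturate early, or stay flat for a long time and then rise sharply. Mistakes are also slow to repair, since data on a topic arrives no faster than people ask about it.

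This paper determines how well selective response can perform under both obstacles.

**Our contribution.** We extend the model of [1] to $n$ topics with constant demand. The accuracy on each topic is an arbitrary increasing *learning curve* applied to a monotone concave *transfer function* of all the data. The objective is per-answer revenue, user welfare, or a weighted sum of the two. Regret is the shortfall from a perfectly accurate GenAI. The competitive ratio of a policy compares its regret with that of the best strategy that knows the instance.

We first determine the cost of ignoring transfer. Let $\beta$ be the users' sensitivity to quality and $w^s$ the utility of the forum.

**Theorem 1.1** (Informal statement of Proposition 3.2). *With two or more topics and per-answer revenue, always responding has competitive ratio exactly $\lceil1+e^{\beta(1-w^s)}\rceil$.*

Our main result removes the dependence on $\beta$. We let GenAI measure its accuracy exactly on any subset of its data. It can also tell which of two datasets is better for a topic, provided that both are within $\kappa\ge1$ times its holdings. Thus $\kappa=1$ means that it cannot extrapolate at all.

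**Theorem 1.2** (Informal statement of Corollary 5.3). *With $n\ge2$ topics and concave transfer, the optimal competitive ratio, in the worst case over $\beta$ and the rest of the instance, is*
$$\Theta\big(\log n+\sqrt{n/\kappa}\big).$$
*It is $(1+o(1))\ln n$ if $\kappa\ge n$ or if the transfer functions are homogeneous. Deterministic policies attain these bounds, and randomization does not improve them.*

The policy is simple to describe. Whenever GenAI suffers a loss on a topic, it declines a proportional number of questions on the topics whose data would repair that loss. One run meets the guarantee for every horizon and discount factor. We also show that concavity matters: without it, the optimal ratio for $\kappa=1$ is $\Theta(n)$.

### 1.1 Related Work

Our starting point is [1], whose demand, data and welfare equations we keep within each topic. Other work on GenAI and its human sources studies data-sharing agreements [2], mechanisms in which a forum selects among questions proposed by GenAI [3], and the erosion of the web under generative search [4]. Online selective classification [5] also reveals labels only upon abstention, but there the learner competes with a class of predictors and faces no user choice.

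Our transfer functions follow the notion of effective data in [6]. Mahmood et al. [7] plan data collection from several sources using fitted learning curves. Our parameter $\kappa$ reflects an empirical debate: rankings of data mixtures can be stable across scales [8], but the best mixture can also shift with scale [9].

Technically, the closest work is online covering [10, 11], including covering with delay [12] and chasing positive bodies [13]. We borrow its multiplicative updates, logarithmic potential and nested-set lower bounds. Spending in proportion to accumulated loss is the ski-rental principle [14]. Those covering algorithms purchase instantly and see the constraints they violate. In our setting data arrives at a bounded rate, and the constraints can be examined only near data that has already arrived. Theorem 5.1 shows that logarithmic guarantees can then fail. Its construction hides affine pieces behind one another, an idea from Nemirovski's lower bound for parallel optimization [15].

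## 2 Model

Users interact with GenAI and a human platform, Forum, in rounds $t=1,2,\dots$. There are $n$ topics, and a mass $m_i>0$ of users asks about topic $i$ in each round. Inequalities between vectors and the minimum $\wedge$ are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

**GenAI.** With data $d\in\mathbb R^n_{\ge0}$, GenAI's accuracy on topic $i$ is
$$a_i(d)=\phi_i(z_i(d)).$$
The *transfer function* $z_i:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing. The *learning curve* $\phi_i:\mathbb R_{\ge0}\to[0,1]$ is strictly increasing, so $a_i<1$ everywhere. A strategy $\mathbf x$ specifies the fraction $x_{t,i}\in[0,1]$ of its topic-$i$ users that GenAI answers in round $t$.

**Forum and Users.** Forum provides utility $w^s\in(0,1)$. For a sensitivity $\beta>0$, let $q(a)=e^{\beta a}/(e^{\beta a}+e^{\beta w^s})$. If GenAI holds data $D_t$, it serves the proportion
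$$p_{t,i}=x_{t,i}\,q\big(x_{t,i}\,a_i(D_t)\big)$$
of topic $i$. Choosing $x_{t,i}$ is equivalent to choosing $p_{t,i}\in[0,q(a_i(D_t))]$.

**Data Accumulation.** All other users post on Forum. Thus $D_1=0$ and $D_{t+1,i}=D_{t,i}+m_i(1-p_{t,i})$. The case $n=1$, $m_1=1$, $z_1(d)=d$ gives the dynamics of [1].

**Revenue, Welfare and Regret.** Over $T$ rounds, revenue is $U=\sum_{t,i}m_ip_{t,i}$ and welfare is $W=\sum_{t,i}m_i\big(p_{t,i}a_i(D_t)+(1-p_{t,i})w^s\big)$. The objective is $(1-\lambda)U+\lambda W$ for some $\lambda\in[0,1]$. The normalized gain from an answer of accuracy $a$ is
$$v(a)=\frac{1-\lambda+\lambda(a-w^s)}{1-\lambda w^s}\le1 .$$
A perfectly accurate GenAI would serve the proportion $\bar q=q(1)$. The shortfall from its objective, divided by $1-\lambda w^s$, is the *regret*
$$R_T(\mathbf x)=\sum_{t=1}^T\sum_{i=1}^n m_i\big(\bar q-p_{t,i}\,v(a_i(D_t))\big).\tag{1}$$

**Information.** A *policy with reach* $\kappa\in[1,\infty]$ knows $m,\beta,w^s,\lambda$ and $\kappa$. At the start of round $t$ it observes, for every $i$,

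- the values $a_i(d)$ for all $d\le D_t$, and
- the outcome of comparing $a_i(d)$ with $a_i(d')$ for all $d,d'\le\kappa D_t$ (for all $d,d'$ if $\kappa=\infty$).

Its *competitive ratio* is the supremum of $\mathbb E[R_T]/\inf_{\mathbf x}R_T(\mathbf x)$ over horizons $T$ and instances $\langle m,\beta,z,\phi\rangle$ with $n$ topics. All results hold for every fixed $\lambda$ and $w^s$ unless stated otherwise, and all constants in asymptotic notation are absolute.

**Assumptions and Useful Notations.** We make the following assumption everywhere except in Proposition 5.4.

**Assumption 2.1.** Every transfer function $z_i$ is concave.

This allows data sources to be substitutes or complements, and it places no restriction on the learning curves. We call $z_i$ *homogeneous* if $z_i(sd)=sz_i(d)$ for all $s>0$. Weighted sums, minima and geometric means are examples.

The *myopic strategy* sets $x_{t,i}=1$ if $v(a_i(D_t))\ge0$, and $x_{t,i}=0$ otherwise. For $\lambda=0$ it always responds. Its one-round regret on topic $i$ is the *loss*
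$$\ell_i(d)=m_i\big(\bar q-q(a_i(d))\max\{v(a_i(d)),0\}\big)\in(0,m_i],$$
which is non-increasing in $a_i(d)$. We write $\ell(d)=\sum_i\ell_i(d)$.

Forum receives at least $f=(1-\bar q)m$ in every round. We call $E_t=D_t-(t-1)f$ the *excess data*. Its increments $m_i(\bar q-p_{t,i})$ are positive and at most $\mu_i$, where $\mu=\bar qm$. Each summand of (1) is at least the loss $\ell_i(D_t)$, and at least the corresponding increment. Hence every strategy satisfies
$$R_T\ge\sum_{t=1}^T\ell(D_t)\qquad\text{and}\qquad R_T\ge\|E_{T+1}\|.\tag{2}$$

**Example 2.2.** Fix an even $K\ge8$. Topic $0$ is a language with mass $1$, and topics $1,\dots,K^2$ are libraries with mass $1/K^2$ each. Let $z_0(d)=d_0+\sum_{i\ge1}d_i/K$ and $z_i(d)=d_i+d_0/K$. All topics share a curve with $\phi(1)=1/4$ and $\phi(2)=3/4$. Let $w^s=1/2$, $T=K^2/2$ and $\beta\to\infty$.

If GenAI always responds, users essentially stop posting about the language once $d_0\ge2$, so $d_0$ stays below $4$. Every library then has $z_i\le1/2+4/K\le1$ throughout, and revenue is at most $T+o(1)$. If GenAI instead declines all language questions for $2K$ rounds, every topic reaches accuracy $3/4$, and revenue is at least $2(T-2K)-o(1)$. For large $K$, GenAI nearly doubles its revenue by staying silent on its best topic.

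## 3 The Benefits of Selective Response across Topics

The revenue gain in the running example of [1] uses a superlinear revenue function. With per-answer revenue, their monotonicity theorem [1, Theorem 4.1] has the following consequence.

**Observation 3.1.** *Let $\lambda=0$, $n=1$, $m_1=1$ and $z_1(d)=d$, and let $\phi_1$ be $4/\beta$-Lipschitz. Then always responding is optimal for every horizon.*

Example 2.2 shows that transfer is a separate reason to decline questions. The next result quantifies it.

**Proposition 3.2** (Price of always responding). *Fix $\beta$ and $n\ge2$, and let $M=1+e^{\beta(1-w^s)}$. On instances with this $\beta$, the myopic strategy has competitive ratio exactly $\lceil M\rceil$.*

The lower bound also applies to any policy that responds fully whenever its accuracy exceeds a fixed threshold below $1$. Declining only the questions that GenAI is unsure about therefore does not improve the worst case.

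## 4 Selective Response with Unknown Learning Curves

In this section we develop our policy. Subsection 4.1 introduces its two components, Subsection 4.2 states its guarantee, and Subsection 4.3 treats discounting and superlinear revenue.

### 4.1 Quotas and Attribution

Let $0\le Q_1\le Q_2\le\cdots$ be targets for the excess data. GenAI *follows* these quotas if it chooses each $p_{t,j}$ to be the largest value, not exceeding the myopic one, for which
$$E_{t+1,j}\ge\min\{Q_{t,j},\,E_{t,j}+\mu_j\}.$$
Such a value exists, since $p_{t,j}=0$ qualifies.

**Lemma 4.1.** *Following the quotas gives $E_{t+k}\ge Q_t\wedge k\mu$ for all $t\ge1$ and $k\ge0$. Moreover, $R_T\le\sum_{t\le T}\ell(D_t)+\|Q_T\|$.*

The second component identifies which data a topic needs.

**Lemma 4.2.** *Let $F:\mathbb R^n_{\ge0}\to\mathbb R$ be concave and non-decreasing, and let $y$ have positive coordinates. There is a vector $g\ge0$, determined by comparisons of $F$ on the box $[0,2y]$, such that $\langle g,y\rangle\le1$ and, for every $u\ge0$,*
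$$F(u)>F(y)\ \Longrightarrow\ \langle g,u\rangle\ge1 .$$

We call $g$ an *attribution vector* of $F$ at $y$. If $F$ has a nonzero gradient at $y$, the vector $\nabla F(y)/\langle\nabla F(y),y\rangle$ has both properties. We can then read $g_jy_j$ as the share of credit due to topic $j$.

### 4.2 The ABSR Algorithm

Our policy, **A**ttribution-**B**ased **S**elective **R**esponse (ABSR), maintains a data plan $Y$. It has an integer parameter $b\ge2$. Let $c=\max\{1,4/\kappa\}$ and $k_t=\lceil t/b\rceil$, and define
$$F_{t,i}(u)=z_i\big(k_tf+(u\wedge k_t\mu)\big).$$
This concave function values a plan $u$ by the data that it is sure to deliver within $k_t$ rounds.

> **Algorithm 1 (ABSR).** Start with $Y=0$. In each round $t$:
>
> 1. Add $\ell(D_t)/n$ to every coordinate of $Y$.
> 2. If $t\ge2$, repeat the following $nb^2$ times.
>    - Set $y=Y\wedge\frac\kappa2E_t$ (so $y=Y$ if $\kappa=\infty$).
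>    - Let $g_i$ be an attribution vector of $F_{t,i}$ at $y$, and set $G=\sum_i\ell_i(D_t)\,g_i$.
>    - Add $G_jy_j/(nb)$ to each $Y_j$.
> 3. Set $Y_t=Y$ and follow the quota $Q_t=cY_t$.

ABSR uses only permitted information. For $t\ge2$, the vector $y$ is positive and $k_t\le t-1$. Hence every $u\le2y$ satisfies $k_tf+u\le\kappa D_t$.

**Theorem 4.3.** *Under Assumption 2.1, ABSR with reach $\kappa$ and parameter $b$ has competitive ratio at most*
$$c\,\big(1+O(1/b)\big)\ln n+O\Big(b^4\big(1+\sqrt{n/\kappa}\big)\Big).$$

**Proof sketch.** We compare ABSR with a slowed-down copy of an arbitrary strategy. If the plan is at least as good for a topic as that copy's data, the topic's loss falls to the copy's level after $k_t$ more rounds. Otherwise, attribution moves the plan toward the copy's data and raises a logarithmic potential.

The exception is a *blocked* round, in which the relevant part of the plan lies beyond GenAI's reach. Because of Step 1, only $O(b(1+\sqrt{n/\kappa}))$ topics can block after an initial phase. A blocking topic either doubles its excess data or collects data at full speed, so blocked rounds are sparse in every prefix. Since losses never increase, these rounds carry only a small share of the total loss. The full proof is in Appendix B.

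**Corollary 4.4.** *If $\kappa\ge n$, or if all the concave transfer functions are homogeneous, a deterministic policy achieves ratio $\ln n+O\big((\ln n)^{4/5}\big)$ for $n\ge4$.*

### 4.3 Discounting and Superlinear Revenue

ABSR does not use the horizon. This lets us transfer its guarantee to discounted objectives and to convex revenue functions, such as the superlinear ones in [1].

**Corollary 4.5.** *Let $\Gamma$ be the bound of Theorem 4.3, and let $\gamma\in(0,1]$.*

1. *ABSR has ratio at most $\Gamma$ when round $t$ in (1) has weight $\gamma^t$.*
2. *Let $\lambda=0$ and $\|m\|=1$. Let $r$ be convex and $L_r$-Lipschitz on $[0,\bar q]$, with $r(\bar q)>r(0)$. For the regret $\sum_t\gamma^t\big(r(\bar q)-r(\sum_im_ip_{t,i})\big)$, ABSR has ratio at most $\Gamma L_r\bar q/(r(\bar q)-r(0))$.*

For $r(p)=p^\alpha$ with $\alpha\ge1$, the extra factor is $\alpha$. ABSR needs to know neither $\gamma$ nor $r$.

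## 5 The Limits of Selective Response

We now show that both terms of Theorem 4.3 are necessary. The lower bounds hold for randomized policies, even if they know the horizon. The first captures the cost of limited reach.

**Theorem 5.1.** *For finite $\kappa$, every policy has competitive ratio at least $\frac1{32}\big\lfloor\sqrt{(n-1)/\lceil\kappa\rceil}\big\rfloor$.*

In this construction, one topic needs data from several hidden sources, and each source becomes visible only after the previous ones have supplied enough data. An informed strategy collects from all of them in parallel. A policy must either wait for them one by one or decline questions on many irrelevant topics.

The second bound applies even when transfer is completely known.

**Theorem 5.2.** *For every $\kappa\in[1,\infty]$, every policy has competitive ratio at least $(1-o(1))\ln n$. This holds even if the transfer functions are concave, homogeneous and known in advance.*

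Combining these bounds with Theorem 4.3 for $b=2$ and with Corollary 4.4 gives our main result.

**Corollary 5.3.** *Under Assumption 2.1, for all $n\ge2$ and $\kappa\in[1,\infty]$, the optimal deterministic and randomized competitive ratios are $\Theta(\log n+\sqrt{n/\kappa})$. Both are $(1+o(1))\ln n$ if $\kappa\ge n$, and also, for every $\kappa$, on the class of homogeneous instances.*

Finally, we determine what happens without concavity.

**Proposition 5.4.** *Let $\kappa=1$ and $n\ge2$. If the transfer functions are arbitrary non-decreasing functions, the optimal deterministic and randomized competitive ratios are $\Theta(n)$.*

## 6 Discussion and Future Work

Under concave transfer, GenAI can use selective response without forecasting its own accuracy. Its guarantee depends on how far ahead it can rank datasets. The optimal ratio falls from order $\sqrt n$ with no extrapolation to order $\log n$ at reach $n/\log^2n$. Several questions remain.

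First, we assume exact measurements and constant demand. We also do not analyze the cost of computing attribution vectors from comparisons. Noisy attribution and topics that emerge at different times are natural next steps.

Second, our tight bounds are worst-case over $\beta$. By Proposition 3.2, any large lower bound requires sensitive users. The constants in Theorem 4.3 are also large, so the myopic guarantee is better for small $\beta$. The joint dependence on $n$, $\kappa$ and $\beta$ is open.

Third, Theorem 5.2 uses minima of linear functions and a long horizon. We do not know whether a sublogarithmic ratio is possible when all transfer functions are linear.

## A Proofs Omitted from Section 3

**Proof of Observation 3.1.** Since $q'\le\beta/4$, the map $d\mapsto d+1-q(\phi_1(d))$ is non-decreasing. By induction, always responding minimizes $D_t$ for every $t$. For $\lambda=0$ we have $v\equiv1$, so $R_T=D_{T+1}-Tf$. ∎

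**Proof of Proposition 3.2.** Note that $1-\bar q=1/M$. Let $D_t$ be the myopic data and $D^*_t$ the data of any other strategy. For $k=\lceil t/\lceil M\rceil\rceil$,
$$D_t\ge(t-1)m/M\ge(k-1)m\ge D^*_k .$$
Each $k$ arises from at most $\lceil M\rceil$ rounds. The myopic regret $\sum_t\ell(D_t)$ is therefore at most $\lceil M\rceil\sum_{k\le T}\ell(D_k^*)$, and (2) gives the upper bound.

For the lower bound, let $T=\lceil M\rceil$ and fix $\theta\in\big((T-1)/M,\,1\big)$. Every topic other than topic $2$ has mass $\varepsilon$ and accuracy at least $1-\varepsilon$ everywhere. Topic $2$ has mass $1$, transfer function $z_2(d)=d_1/\varepsilon$, and a curve with $\phi_2(0)=0$, $\phi_2(\theta)=\varepsilon$ and $\phi_2(1)=1-\varepsilon$. Let $h=\ell_2(0)>0$, which does not depend on $\varepsilon$, and let $\varepsilon\to0$.

Responding fully on topic $1$ keeps $z_2(D_t)\le(T-1)(1-q(1-\varepsilon))\le\theta$ for $t\le T$. The regret is then at least $Th-o(1)$. Declining all of topic $1$ in round $1$, and acting myopically otherwise, has regret $h+o(1)$. ∎

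## B Proofs Omitted from Section 4

**Proof of Lemma 4.1.** The first claim follows by induction on $k$, because the quotas are non-decreasing.

For the second, fix a topic $j$. In a round where $p_{t,j}$ equals the myopic value $\hat p$, its regret is $\ell_j(D_t)$. In a round where $p_{t,j}<\hat p$, its regret exceeds $\ell_j(D_t)$ by at most $m_j(\hat p-p_{t,j})\le E_{t+1,j}-E_{t,j}$. In such a round the defining constraint is tight, so $E_{t+1,j}\le Q_{T,j}$. The increments over all such rounds therefore sum to at most $Q_{T,j}$. ∎

**Proof of Lemma 4.2.** Let $\mathcal C=\{u\in[0,2y]:F(u)>F(y)\}$. If $F(u)>F(y)$ for some $u\ge0$, concavity gives $y+\varepsilon(u-y)\in\mathcal C$ for small $\varepsilon>0$. Thus, if $\mathcal C$ is empty, we may take $g=0$.

Otherwise, $\mathcal C$ is convex, and by monotonicity it is disjoint from $\{u\in\mathbb R^n:u\le y\}$. A separating hyperplane has a normal $g\ne0$ with $g\ge0$ and $\langle g,u\rangle\ge\langle g,y\rangle>0$ on $\mathcal C$. Scale $g$ so that $\langle g,y\rangle=1$. Applying the inequality to $y+\varepsilon(u-y)$ extends it to every $u$ with $F(u)>F(y)$. ∎

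**Proof of Theorem 4.3.** Let ABSR run indefinitely. Write $L_t=\ell(D_t)$ and $S_t=L_1+\dots+L_t$. The sequence $L_t$ is non-increasing. Each repetition in Step 2 of the algorithm has $\langle G,y\rangle\le L_t$, so it adds at most $L_t/(nb)$ to $\|Y\|$. Together with Lemma 4.1, this gives
$$Y_{t,j}\ge S_t/n,\qquad\|Y_t\|\le(b+1)S_t,\qquad R_T\le c(b+2)S_T.\tag{3}$$

Fix $T$ and any comparison strategy, with data $D_t^*$, excess data $E^*_t$ and regret $R^*$ at horizon $T$. Write $e=E^*_{T+1}$. By (2), $\|e\|\le R^*$ and $L_1\le R^*$. Set
$$\rho=1+\big\lfloor\sqrt{n/\kappa}\big\rfloor,\qquad A=6b^3\rho,\qquad B=\rho R^*/n,\qquad Z=(b+1)S_T/R^*.$$
If $S_T<\rho R^*$, the theorem follows from (3). Otherwise, let $t_0\le T$ be the first round with $S_{t_0}\ge\rho R^*$. Then $Z\ge1$, $S_{t_0}\le(\rho+1)R^*$, and $Y_{t_0,j}\ge B$ for all $j$.

For $t_0<t\le T$, let $h_t=\lceil(t-t_0)/A\rceil$. Since $h_t\le k_t$, we have $E^*_{h_t}\le e\wedge k_t\mu$. For these rounds we make two definitions.

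- Topic $j$ *blocks* round $t$ if $\frac\kappa2E_{t,j}<\min\{Y_{t,j},\,bE^*_{h_t,j}\}$. A round is *blocked* if some topic blocks it.
- Topic $i$ *lags* in round $t$ if $F_{t,i}(Y_t)<F_{t,i}(E^*_{h_t})$. Let $\Lambda_t$ be the sum of $\ell_i(D_t)$ over lagging topics.

We use the following two lemmas, whose sums range over $t_0<t\le T$.

**Lemma B.1.** $\displaystyle\sum_{t\text{ blocked}}L_t\le S_T/b$.

**Lemma B.2.** $\displaystyle\sum_{t\text{ unblocked}}\Lambda_t\le\frac{b+1}{b(b-1)}\,R^*\ln(nZ)$.

Suppose that topic $i$ does not lag in round $t$. By Lemma 4.1,
$$z_i(D_{t+k_t})\ge F_{t,i}(Y_t)\ge F_{t,i}(E^*_{h_t})=z_i(k_tf+E^*_{h_t})\ge z_i(D^*_{h_t}).$$
For a lagging topic we still have $\ell_i(D_{t+k_t})\le\ell_i(D_t)$. Hence $L_{t+k_t}\le\Lambda_t+\ell(D^*_{h_t})$.

We use this bound in unblocked rounds after $t_0$, and $L_{t+k_t}\le L_t$ in all other rounds. Each value of $h_t$ occurs at most $A$ times, so (2) and the two lemmas give
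$$\sum_{t=1}^TL_{t+k_t}\le(\rho+1)R^*+\frac{S_T}b+\frac{b+1}{b(b-1)}R^*\ln(nZ)+AR^*.\tag{4}$$

The map $t\mapsto t+\lceil t/b\rceil$ is increasing, and its image omits exactly the rounds congruent to $1$ modulo $b+1$. Apart from round $1$, the loss of an omitted round is at most the average loss of the $b$ preceding rounds. The left side of (4) is therefore at least $\frac b{b+1}(S_T-L_1)$. Using $L_1\le R^*$ and $A+\rho+2\le7b^3\rho$, and rearranging, we get
$$Z\le\alpha_b\ln(nZ)+63b^4\rho,\qquad\text{where }\ \alpha_b=\frac{(b+1)^3}{(b-1)(b^2-b-1)} .$$
Here $\alpha_b\le27$ and $\alpha_b=1+O(1/b)$. Since $\ln Z\le Z/(27b)+\ln(27b)$, it follows that
$$(1-1/b)\,Z\le\alpha_b\ln n+O(b^4\rho).$$
Finally, (3) gives $R_T/R^*\le c\,\frac{b+2}{b+1}\,Z$, which proves the theorem. ∎

**Proof of Lemma B.1.** No round is blocked if $\kappa=\infty$, so let $\kappa$ be finite. Put $\theta_j=2be_j/\kappa$, and suppose that $j$ blocks round $t=t_0+s$. Since $E_1^*=0$, we have $h_t\ge2$, and so $s>A$. Since $E^*_{h_t,j}\le(h_t-1)\mu_j\le(s/A)\mu_j$ and $\kappa\ge1$,
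$$E_{t,j}<\theta_j\qquad\text{and}\qquad E_{t,j}<2b(s/A)\mu_j\le s\mu_j.\tag{5}$$
Lemma 4.1 gives $E_{t,j}\ge\min\{B,s\mu_j\}$. With (5), this yields $B\le E_{t,j}<\theta_j$. Moreover, $Q_{t,j}=cY_{t,j}>\frac{c\kappa}2E_{t,j}\ge2E_{t,j}$. Therefore
$$E_{t+1,j}\ge\min\{2E_{t,j},\,E_{t,j}+\mu_j\}.$$

Now fix $s$ with $A<s\le T-t_0$, and a topic $j$ that blocks one of the rounds $t_0+1,\dots,t_0+s$. Then $\theta_j/B>1$. If its excess data at least doubles in $N\ge1$ of the rounds that it blocks, then $N\le2^{N-1}<\theta_j/B$. In each of the others its excess data grows by $\mu_j$, and by (5) this happens at most $1+2bs/A$ times. So the number of these rounds that $j$ blocks is at most
$$\frac{\theta_j}B+1+\frac{2bs}A\le\frac{3bs}A\cdot\frac{\theta_j}B .$$
Furthermore, $\sum_j\theta_j/B\le2bn/(\kappa\rho)\le2b\rho$. Thus at most $6b^2\rho s/A=s/b$ of the first $s$ rounds after $t_0$ are blocked. For $s\le A$, none are. Since $L_t$ is non-negative and non-increasing, summation by parts proves the lemma. ∎

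**Proof of Lemma B.2.** The potential $\Phi(Y)=\sum_je_j\ln Y_j$ never decreases. By (3),
$$\Phi(Y_T)-\Phi(Y_{t_0})\le\|e\|\ln\frac{(b+1)S_T}B\le R^*\ln(nZ).\tag{6}$$

Consider one repetition in an unblocked round $t$, and let $J=\{j:y_j=Y_j\}$. If $j\notin J$, then $y_j=\frac\kappa2E_{t,j}<Y_{t,j}$. As $j$ does not block, $y_j\ge bE^*_{h_t,j}$.

Let $i$ be a lagging topic. Since $y\le Y_t$, we have $F_{t,i}(y)<F_{t,i}(E^*_{h_t})$, so Lemma 4.2 gives $\langle g_i,E^*_{h_t}\rangle\ge1$. The coordinates outside $J$ contribute at most $\langle g_i,y\rangle/b\le1/b$. Using $e\ge E^*_{h_t}$ and summing over lagging topics with weights $\ell_i(D_t)$, we obtain
$$\sum_{j\in J}e_jG_j\ge(1-1/b)\,\Lambda_t .$$

For $j\in J$, the repetition multiplies $Y_j$ by $1+G_j/(nb)$. Here $G_j\le n$, because $G_jY_j\le L_t$ and $Y_j\ge L_t/n$. Since $\ln(1+x)\ge\frac b{b+1}x$ on $[0,1/b]$, the potential grows by at least $\frac{b-1}{b+1}\cdot\frac{\Lambda_t}{nb}$. Over the $nb^2$ repetitions it grows by at least $\frac{b(b-1)}{b+1}\Lambda_t$. Comparing with (6) proves the lemma. ∎

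**Proof of Corollary 4.4.** If $\kappa\ge n\ge4$, then $c=1$. Apply Theorem 4.3 with $b=\lceil(\ln n)^{1/5}\rceil$. If the transfer functions are homogeneous, scaling two data vectors by a common positive factor preserves their comparison. For $t\ge2$, any two vectors can be scaled into $[0,D_t]$. Hence a policy with reach $1$ can run ABSR with $\kappa=\infty$. ∎

**Proof of Corollary 4.5.** The discounted regret equals $\gamma^TR_T+\sum_{t<T}(\gamma^t-\gamma^{t+1})R_t$. The coefficients are non-negative, and Theorem 4.3 bounds each $R_t$ against the same comparison strategy. This proves the first part. The second follows because, for $P\in[0,\bar q]$,
$$\frac{r(\bar q)-r(0)}{\bar q}\,(\bar q-P)\le r(\bar q)-r(P)\le L_r(\bar q-P).\qquad∎$$

## C Proofs Omitted from Section 5

Each lower bound uses a finite distribution over instances. We bound the optimal regret on every instance in its support, and the expected regret of every deterministic policy. Averaging over random seeds extends the resulting ratio to randomized policies.

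Given masses $m$, a horizon $T$ and $\delta\in(0,1)$, choose $\beta$ so large that $\bar q\ge3/4$ and $T\|f\|\le\delta$. Then choose $a^+\in(w^s,1)$ such that $\bar q-q(a^+)v(a^+)\le\delta/(T\|m\|)$. A topic is *weak* when its accuracy is at most $w^s$, and *strong* when it is at least $a^+$. The definitions and Lemma 4.1 give three facts.

- **(F1)** Topic $i$ incurs regret at least $m_i/4$ in each round in which it is weak.
- **(F2)** The regret incurred on a set of topics is at least their total data in $D_{T+1}$, minus $\delta$.
- **(F3)** Following a constant quota $Q$ gives $D_{k+1}\ge Q\wedge km$. Its regret is at most $\|Q\|+\delta+\sum_im_iT_i$, where $T_i$ counts the rounds in which topic $i$ is not strong.

A *teacher* is a topic $j$ of mass $1$, with $z_j(d)=d_j$ and a fixed curve that makes it always strong. We call the other topics *pupils*. Unused teachers pad each construction to $n$ topics.

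**Proof of Theorem 5.1.** Let $k=\lfloor\sqrt{(n-1)/\lceil\kappa\rceil}\rfloor$, which we may assume is positive, and let $T=k$. Form $k$ groups of $k\lceil\kappa\rceil$ teachers. Draw $j_h$ uniformly and independently from each group $h$. There is one pupil, with mass $k$ and transfer function
$$z(d)=\min_{1\le h\le k}\zeta_h(d_{j_h}),\qquad\zeta_h(u)=1-2^{-h}(2-u).$$
This function is non-negative, non-decreasing and concave. The pupil's curve is fixed, and makes it weak for $z\le1-2^{-k}$ and strong for $z\ge1$. A quota of $2$ on each $j_h$ makes the pupil strong after two rounds. By (F3), the optimal regret is at most $4k+\delta$.

Call teacher $j$ *exposed* in round $t$ if $D_{t,j}>1/\kappa$. Suppose that $j_h$ is not exposed. Then, for every $d\le\kappa D_t$ and every $h'>h$,
$$\zeta_h(d_{j_h})\le1-2^{-h}\le\zeta_{h'}(0).$$
So the pupil is weak, and the observations in that round do not depend on $j_{h+1},\dots,j_k$.

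Fix a deterministic policy. Let $\tau_h$ be the first round in which $j_1,\dots,j_{h-1}$ are all exposed, with $\tau_1=1$ and $\tau_h=\infty$ if there is no such round up to $T$. By induction on the rounds, $\tau_h$ is determined by $j_1,\dots,j_{h-1}$, and so is $D_{\tau_h}$ when $\tau_h$ is finite.

If $\tau_h=\infty$, set $\xi_h=k/4$. Otherwise, let $N_h$ count the teachers of group $h$ that are exposed in round $\tau_h$, and set
$$\xi_h=\frac{N_h}\kappa+\frac k4\,\mathbf 1\{j_h\text{ is not exposed in round }\tau_h\}.$$
In the latter case, the expectation of $\xi_h$ given $j_1,\dots,j_{h-1}$ is
$$\frac{N_h}\kappa+\frac k4\Big(1-\frac{N_h}{k\lceil\kappa\rceil}\Big)\ge\frac k4 .$$
Hence $\mathbb E\sum_h\xi_h\ge k^2/4$.

The rounds $\tau_h$ whose indicator equals $1$ are distinct, and the pupil is weak in each of them. By (F1) and (F2), the terms with finite $\tau_h$ sum to at most $R_T+\delta$. If some $\tau_h$ is infinite, the pupil is weak in all $k$ rounds. Then $R_T\ge k^2/4$, which bounds the sum of the remaining terms. Thus $\sum_h\xi_h\le2R_T+\delta$, and $\mathbb ER_T\ge k^2/8-\delta/2$. Letting $\delta\to0$ gives the ratio $k/32$. ∎

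**Proof of Theorem 5.2.** We proceed in four steps.

*Step 1: A random chain.* Place teachers at the $N=\Delta^H$ leaves of a complete $\Delta$-ary tree of depth $H$. Starting at the root, repeatedly delete a uniformly random surviving child of the current node, together with its subtree. When one child remains, move to it.

After $K=H(\Delta-1)$ deletions one leaf remains. Let $C_1\supset\dots\supset C_{K+1}$ be the successive sets of surviving leaves. For $k\le K$, the set $C_k$ consists of the leaves of $c_k\ge2$ sibling subtrees, where $c_k$ is deterministic. We have
$$\sigma:=\sum_{k=1}^K\frac1{c_k}\ge H(\ln\Delta-1).$$
Let $\mathcal F$ be the family of sets that can occur as $C_k$ for some $k\le K$. Then $|\mathcal F|\le2^\Delta N$. The size of a set determines its *position* $k$.

*Step 2: The instance.* Take $\delta$ with $1/\delta$ an integer, and let $\theta=\delta/N$. Let $A$ be a large multiple of $1/\theta$. Define deadlines $\tau_k=\theta A^{k+1}$ and the horizon $T=\tau_K$. Write $d(C)=\sum_{j\in C}d_j$. For each $C\in\mathcal F$ of position $k$, add a pupil $i$ with
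$$m_i=\frac\delta{|\mathcal F|A^k},\qquad z_i(d)=\min\Big\{d(C),\ \frac{d_i}{m_iA^k}\Big\}.$$
These functions are concave, homogeneous and independent of the chain.

Fix two learning curves that agree on $[0,\theta]$. The *hard* curve is weak at $1$ and strong at $1+\delta$. The *easy* curve is strong at $2\theta$. The pupils of $C_1,\dots,C_K$ get the hard curve, and all other pupils get the easy one.

*Step 3: The optimum.* Put a quota of $1+\delta$ on the leaf in $C_{K+1}$ and $2\theta$ on every other leaf. Put a quota of $2A^km_i$ on each pupil $i$ of position $k$. The quotas sum to at most $1+5\delta$, and each pupil of position $k$ is strong after $2A^k$ rounds. By (F3), the optimal regret is at most $1+8\delta$.

*Step 4: The policy.* Fix a deterministic policy. Since $D_{t,i}\le(t-1)m_i$, every pupil of position greater than $k$ has $z_i(D_t)\le\theta$ for all $t\le\tau_k$. Its two possible curves are indistinguishable until then, and comparisons never depend on the curves. Hence $D_{\tau_k}$ is determined by $C_1,\dots,C_k$.

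If $D_{\tau_k}(C_k)\le1$, the pupil of $C_k$ is weak in the first $\tau_k$ rounds. By (F1), the regret is then at least $\theta\delta A/(4|\mathcal F|)$, which exceeds $\sigma/\delta$ for large $A$. So if this event has probability greater than $\delta$ for some $k$, then $\mathbb ER_T\ge\sigma$.

Otherwise, $\mathbb E\,D_{\tau_k}(C_k)\ge1-\delta$ for every $k$. The sets $C_k\setminus C_{k+1}$ are disjoint. Given $C_1,\dots,C_k$, the set $C_k\setminus C_{k+1}$ is a uniformly random one of the $c_k$ parts of $C_k$. By (F2),
$$\mathbb ER_T+\delta\ge\sum_{k=1}^K\mathbb E\,D_{\tau_k}(C_k\setminus C_{k+1})=\sum_{k=1}^K\frac{\mathbb E\,D_{\tau_k}(C_k)}{c_k}\ge(1-\delta)\sigma .$$
Letting $\delta\to0$ shows that the ratio is at least $\sigma$.

Finally, for large $n$ take $\Delta=\lfloor\sqrt{\ln n}\rfloor$ and $H=\lfloor(\ln n-\Delta-1)/\ln\Delta\rfloor$. The construction uses at most $(1+2^\Delta)N\le n$ topics, and $\sigma\ge(1-o(1))\ln n$. ∎

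**Proof of Proposition 5.4.** For the upper bound, run ABSR with $b=2$ and skip its Step 2. Lemma 4.1 and (3) still hold. In the notation of the proof of Theorem 4.3, we may assume that $S_T\ge nR^*$. Let $t_1$ be the first round with $S_{t_1}\ge nR^*$. Then $Y_{t_1}\ge e$, so for $1\le k\le T$,
$$D_{t_1+k}\ge kf+(e\wedge k\mu)\ge D^*_k .$$
Hence $S_T\le S_{t_1}+R^*\le(n+2)R^*$, and (3) gives the ratio $O(n)$.

For the lower bound, take $T=4n$ and $n-1$ teachers, and draw one teacher $j^*$ uniformly. Add a pupil of mass $1$ with $z(d)=\max\{d_{j^*}-1,0\}$, weak at $z=0$ and strong at $z=1$. A quota of $2$ on $j^*$ has regret at most $4+\delta$.

Run a deterministic policy on the reference instance in which the pupil has $z\equiv0$. Order the teachers by the first round $t\le T$ with $D_{t,j}>1$, placing last those that have no such round. The true run agrees with the reference run until the data of $j^*$ exceeds $1$. Suppose that $j^*$ is $s$-th in this order. Either $s$ teachers collect more than one unit each, or the pupil is weak for all $4n$ rounds. In both cases, $R_T\ge s-\delta$. Since $\mathbb Es=n/2$, letting $\delta\to0$ gives the ratio $n/8$. ∎
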